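\documentclass[12pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\bibpunct{(}{)}{;}{a}{,}{,}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\paradot}[1]{\medskip\noindent{\bf\boldmath #1.}}
\renewcommand{\P}{\mathrm{P}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\LR}{\mathrm{LR}}
\newcommand{\RSS}{\mathrm{RSS}}
\newcommand{\ESS}{\mathrm{ESS}}
\newcommand{\Loss}{\mathrm{Loss}}
\newcommand{\A}{\mathcal{A}}

\begin{document}
\title{\bf The Exact Loss Rank of the Lasso and Its Threshold for Consistent Variable Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
The loss rank criterion scores each subset on the Lasso path as if it had been fixed before the data were seen. We ask what the loss rank principle selects when the Lasso is instead rerun on every fictitious response. The resulting exact loss rank has an additional term, the logarithm of the number of supports that the Lasso can recover. We prove its model selection consistency when the number of covariates $d$ far exceeds the sample size. The minimum is taken over the whole path, with no tuning constant, no bound on the model size and no knowledge of the noise level. For independent Gaussian covariates the answer is sharp. With $s$ true covariates of mean squared standardized effect $g$, the number of false positives is asymptotically Poisson with mean $s\{2/(\pi g\log(gd^2/s^2))\}^{1/2}$, and consistency holds if and only if $s^2=o(g\log d)$. A closed-form criterion has the same properties.
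\end{abstract}

\centerline{\bf\small Keywords}
\begin{quote}\small
Model selection, lasso, loss rank principle, extended BIC, Poisson limit, variable selection
\end{quote}

\section{Introduction}
Variable selection among many covariates is commonly done in two stages. Given an $(n\times d)$ design matrix $X$ and a response $y$, the Lasso \citep{Tib96} first computes the minimizers $\hat\beta^\lambda$ of
\begin{equation}\label{lasso}
\tfrac12\|y-Xb\|^2+\lambda\|b\|_1,\qquad\lambda>0.
\end{equation}
A criterion then picks one of the supports on this path. \cite{Tran11} derived such a criterion from the \emph{loss rank principle} (LoRP) of \cite{Hutter07} and \cite{HT10}, which prefers the regressor that fits the fewest fictitious responses as well as it fits the observed one. He proved consistency for fixed $d$ and reported simulations for $d>n$.

A footnote in his Section 3.1 acknowledges that the supports depend on $y$, and treats them as fixed nonetheless. The observed response is thus allowed to choose its covariates, and the fictitious responses are not. LoRP does not require this, since it is defined for nonlinear regressors too. What does the principle select if every fictitious response may choose its own covariates? We call the resulting quantity the \emph{exact loss rank} of the Lasso.

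Existing criteria for large $d$ account for the search by a penalty that is put in by hand. Examples are the extended BIC \citep{CC08} and its successors \citep{KKC12,FT13,GJ22}. Their consistency theorems involve a penalty multiplier and restrict the search to models much smaller than $n$. \cite{ZLY26} allow strongly dependent designs, with a criterion that uses the noise variance and a sufficiently large multiplier. \cite{Fithian15} adjust for the search by tests at a chosen level, and \cite{PMT12} prove consistency of criteria based on the $p$-values of fixed models. Closest in spirit to our question is the work of \cite{LC26}, who define a normalized maximum likelihood for the Lasso and study it numerically. We know of no consistency theorem for $d\gg n$ in which the complexity term is computed from the Lasso itself in this way.

The main contribution of this paper is such a theorem, with a sharp threshold. We show that the exact loss rank produces its own multiplicity penalty. We prove that it is consistent over the entire path, up to the saturated model, for correlated Gaussian designs with $\log d=o(n^{1/3})$. For independent covariates we obtain the limit law of the number of false positives, and hence a necessary and sufficient condition for consistency. The difficulty is that the penalty is implicit. For large supports, which the Lasso cannot recover, it may be far below the logarithm of the number of subsets, so the usual union bound is not available. We replace that bound by a volume comparison.

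Section 2 recalls LoRP. Section 3 derives the exact criterion and states the results. Section 4 gives two examples and Section 5 concludes. The longer proofs are in the appendix.

\section{The loss rank principle}
Fix the design and let $y\mapsto\hat y(y)$ be any regressor. For $\alpha>0$ its regularized loss is $\Loss^\alpha(y)=\|y-\hat y(y)\|^2+\alpha\|y\|^2$. Following \cite{HT10}, its loss rank at $y$ is
\begin{equation}\label{lorp}
\inf_{\alpha>0}\ \log\frac{\mathrm{Vol}\{y'\in\mathbb R^n:\Loss^\alpha(y')\le\Loss^\alpha(y)\}}{\mathrm{Vol}\{y'\in\mathbb R^n:\|y'\|\le\|y\|\}},
\end{equation}
and LoRP selects the regressor for which this is smallest. The denominator is common to all regressors and is included for convenience.

Let $P_S$ be the projection onto $k$ linearly independent columns $X_S$, and put $\rho=\|y-P_Sy\|^2/\|y\|^2$. Write $\gamma=1+1/\alpha$ and
\[
\phi_\gamma(\rho)=\frac{\rho+\alpha}{1+\alpha}=\rho+\frac{1-\rho}{\gamma}.
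\]
For the regressor $\hat y=P_Sy$ with $S$ fixed, the set in the numerator of \eqref{lorp} is an ellipsoid, and the loss rank is the infimum over $\gamma>1$ of
\begin{equation}\label{f}
f(\gamma)=\tfrac n2\log\phi_\gamma(\rho)+\tfrac k2\log\gamma .
\end{equation}
If the $F$-statistic $F=(n-k)(1-\rho)/(k\rho)$ exceeds 1, the infimum is attained at $\gamma=F$. It then equals $-\frac n2\mathrm{KL}(\frac kn\|1-\rho)$, with $\mathrm{KL}$ the Bernoulli Kullback--Leibler divergence. This is the LR criterion of \cite{Tran11}.

\section{The exact LR criterion}
Let $y=X\beta+\sigma\epsilon$ with $\epsilon\sim N(0,I_n)$ and $d\ge n$. The true model $T$ is the support of $\beta$, and $s=|T|\ge1$. We assume that $X$ has rank $n$ and that its columns $x_j$ are in general position. The solution of \eqref{lasso} is then unique and its active columns are linearly independent \citep{Tib13}. For almost every $y$ the support changes by one covariate at a time, because a generic ray crosses the polyhedra of constant sign pattern only through facets. Thus every size $1\le k<n$ occurs on the path.

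\subsection{The criterion}
Let $\hat S_k(y)$ be the support of size $k$ on the path of $y$ that has the best least squares fit. Denote its residual and explained sums of squares by $\RSS_k$ and $\ESS_k$, and the quantities $\rho,F,f$ of Section 2 by $\rho_k=\rho_k(y)$, $F_k$, $f_k$. Treating $\hat S_k$ as fixed gives the loss rank $\LR_k=\inf_\gamma f_k(\gamma)$.

The \emph{exact loss rank} $\LR_k^*$ is \eqref{lorp} for the nonlinear regressor $y\mapsto P_{\hat S_k(y)}y$. The exact LR criterion selects
\[
\hat S=\hat S_{\hat k}(y),\qquad \hat k\in\mathop{\rm argmin}_{1\le k<n}\LR^*_k .
\]
Nothing is lost by omitting $k=0$ and $k=n$, which both give the largest possible value, zero. Let $\nu$ be the uniform distribution on the unit sphere, and let $Q_{S,\gamma}=N(0,I_n+(\gamma-1)P_S)$.

\begin{lemma}\label{identity}
For every design and every $1\le k<n$,
\begin{equation}\label{id}
\LR_k^*=\inf_{\gamma>1}\log\int\Big(\frac{\phi_\gamma(\rho_k(y))}{\phi_\gamma(\rho_k(u))}\Big)^{n/2}\nu(du)
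=\inf_{\gamma>1}\{f_k(\gamma)+\log N_k(\gamma)\},
\end{equation}
where $N_k(\gamma)=\sum_{|S|=k}Q_{S,\gamma}(\hat S_k=S)$.
\end{lemma}
\begin{proof}
Rescaling $y$ does not change the supports on its path, so $\Loss^\alpha(tu)=t^2(\rho_k(u)+\alpha)$ for unit vectors $u$. Polar coordinates give the first equality. Under $Q_{S,\gamma}$ the direction of the response has $\nu$-density
\begin{equation}\label{angular}
\gamma^{-k/2}\phi_\gamma(\|u-P_Su\|^2)^{-n/2}.
\end{equation}
Splitting the integral according to the value of $\hat S_k(u)$ gives the second equality.
\end{proof}

Under $Q_{S,\gamma}$ the response is noise plus a random signal supported on $S$. So $N_k(\gamma)$ is the expected number of supports that the Lasso recovers when each is planted in turn. There is a similar counting interpretation of normalized maximum likelihood \citep[Section 2.6.2]{Gru04}. Since $N_k\le\binom dk$,
\begin{equation}\label{B}
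\LR^*_k\le B_k:=\LR_k+\log\tbinom dk .
\end{equation}
The closed-form criterion $B_k$ is a relative of the empirical Bayes criterion of \cite{GF00} and of the criterion of \cite{GJ22}.

\subsection{Model selection consistency for large $d$}
All parameters may depend on $n$, except the constants $\eta\in(0,1)$ and $\delta>0$. Put
\[
G_S=X_S^\top X_S,\qquad g=\frac{\|\beta\|^2}{s\sigma^2},\qquad K=s+\lceil s\log d\rceil .
\]
The columns will have norm about 1, so coefficients of constant size on the usual scale correspond to $g\asymp n$. The number $K$ appears in the analysis only. For matrices, $\|\cdot\|_\infty$ is the largest absolute row sum. We write ``whp'' for ``with probability tending to 1''. Our assumptions are the following.
\begin{itemize}
\item[(A1)] $\max_j\|x_j\|\le1+o(1)$, and for all $|S|\le2K$ and $j\notin S$,
\[
\|G_S^{-1}\|_\infty\le1/\eta,\qquad\|G_S^{-1}X_S^\top x_j\|_1\le1-\eta .
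\]
\item[(A2)] $s\log^2d=o(n)$, $\log^2d=o(g)$, $\log g=O(\log d)$, and
\[
\eta^2\min_{j\in T}|\beta_j|/\sigma\ge(1+\delta)\big(\sqrt{2\log d+\log g}+\sqrt{2\log s}\big).
\]
\item[(A3)] For each fixed $c_0>0$, whp, $\hat\beta_i^\lambda/\beta_i\ge1/2$ for all $i$ with $\beta_i^2\ge c_0\sigma^2g$ and all $\lambda$ at which more than $K$ covariates are active.
\end{itemize}
The design may be random and independent of $\epsilon$. In that case (A1) is to hold whp, and the loss rank is still computed for the observed design.

\paradot{Comments} (A1) is a uniform irrepresentable condition \citep{ZY06,Tropp06}. Together with (A2) it puts $T$ on the path. It is stronger than the design conditions used for exhaustive search with the extended BIC. (A3) says that the strong covariates are not lost at the far end of the path. \cite{Su18} rules out drop-outs on the early part of the path, but we need control all the way to interpolation. For Gaussian designs the next lemma supplies it.

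\begin{lemma}\label{gauss}
Let the rows of $X$ be independent $N(0,\Sigma/n)$, where $\Sigma$ has unit diagonal. Suppose that $\|\Sigma_{SS}^{-1}\|_\infty\le1/\eta_0$ and $\|\Sigma_{SS}^{-1}\Sigma_{Sj}\|_1\le1-\eta_0$ for all $S$ and $j\notin S$, with a constant $\eta_0>\eta$. If $d\ge2n$, $s^2\log^3d=o(n)$ and (A2) holds, then (A1) and (A3) hold.
\end{lemma}

\begin{theorem}[Consistency of the exact LR criterion]\label{cons}
Under (A1)--(A3), $|\hat S\triangle T|/s\to0$ in probability. If also $s^2\log d=o(g)$, then $\P(\hat S=T)\to1$. The same holds for the minimizer of $B_k$ over $1\le k<n$.
\end{theorem}

For $k\le K$ the proof shows that $\LR_k^*$ is close to $B_k$. For $k>K$ it does not estimate $N_k$ at all. It uses the fact that one can enlarge the spurious Lasso coefficients and shrink the strong ones without changing the support, the residual or the norm of the response. In this way each typical response generates exponentially many fictitious ones that are fitted equally well. This forces a large loss rank.

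\subsection{The threshold for independent covariates}
Some condition relating $s^2$ to $g$ is necessary. For independent covariates we can identify it exactly. Put
\[
\tau^2=2\log(d/s)+\log g,\qquad\kappa=\sqrt{\frac2\pi}\,\frac{s}{\tau\sqrt g}.
\]

\begin{theorem}[Poisson law of the false positives]\label{poisson}
Let $X$ have independent $N(0,1/n)$ entries. Assume that $d\ge2n$, $s^2\log^3d=o(n)$, $\log^3d=o(g)$, $\log g=O(\log d)$, and
\begin{equation}\label{bmin}
\min_{j\in T}|\beta_j|/\sigma\ge(1+\delta)\big(\sqrt{2\log d+\log g}+\sqrt{2\log s}\big).
\end{equation}
Then $\hat S\supseteq T$ whp, and $V=|\hat S\setminus T|$ behaves as follows.
\begin{itemize}
\item[(i)] If $\kappa\to\kappa_0\in[0,\infty)$, then $V$ converges in distribution to $\mathrm{Poisson}(\kappa_0)$.
\item[(ii)] If $\kappa\to\infty$, then $V/\kappa\to1$ in probability.
\end{itemize}
Consequently $\P(\hat S=T)-e^{-\kappa}\to0$, and the criterion is consistent if and only if $s^2=o(g\log d)$. The same holds for the minimizer of $B_k$.
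\end{theorem}

The exact loss rank therefore acts like a false discovery rate procedure that sets its own level $\kappa/s$ from the strength of the signal. \cite{Frommlet10} constructed modifications of BIC with this kind of behavior in view. Here it follows from \eqref{lorp} alone. When $\log(sg)=o(\log d)$, condition \eqref{bmin} lets the weakest coefficient come arbitrarily close to $\sigma\sqrt{2\log d}$ in ratio, and no procedure can do better \citep{WWR10}.

\section{Examples}
The following examples are consequences of the theorems. We report no simulations.

\paradot{Example 1: correlated covariates} Take $\Sigma_{ij}=0.5^{|i-j|}$, the design simulated by \cite{Tran11}. By the Markov property, regressing one covariate on a set of others involves only its nearest neighbor on each side. If their correlations with it are $a,b\le0.5$, the coefficients are nonnegative with sum $(a+b)/(1+ab)\le0.8$, and the residual variance is at least $0.6$. Lemma \ref{gauss} thus applies with $\eta_0=0.2$. Fix $\sigma$, and let the nonzero coefficients on the usual scale be bounded away from 0 and $\infty$, so that $g\asymp n$. Then the criterion is consistent whenever $d\ge2n$ and $s^2\log^3d=o(n)$.

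\paradot{Example 2: the transition} Take independent covariates, $d=n^2$ and $s=\lfloor n^{1/3}\rfloor$. For a constant $b>0$, let $\beta_j^2/\sigma^2=n^{2/3}/(b^2\log n)$ on $T$. Then $\tau^2\sim4\log n$, and
\[
\P(\hat S=T)\to\exp(-b/\sqrt{2\pi}).
\]
The true model is on the path whp for every $b$, so the transition belongs to the criterion and not to the Lasso.

\section{Conclusions and outlook}
When LoRP is applied to the whole procedure of selecting and refitting, it pays for the search without being given a prior on models. It rejects the far end of the Lasso path unaided, and for independent covariates its errors obey an explicit Poisson law. We have no efficient algorithm for $\LR_k^*$ itself, but $B_k$ has the same guarantees and costs no more than the original LR criterion. The sharp threshold for correlated designs, and the range of sparsity between about $\sqrt n$ and $n/\log d$, remain open.

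\section*{Appendix}
We take $\sigma=1$, write $\mu=X\beta$, and work on the event that (A1) holds. The letters $c,C$ denote positive constants that may change from line to line. Error terms are uniform over the indicated ranges. The first lemma is a version of standard facts about the Lasso \citep{Efron04,Tropp06,Wain09}.

\begin{lemma}\label{path}
Assume (A1). For $|S|\le2K$ the eigenvalues of $G_S$ lie in $[\eta,C]$. A support of size at most $K$ contains the supports at all larger $\lambda$. Hence $\hat S_1\subset\dots\subset\hat S_K$ are the only nonempty supports of these sizes on the path. If $|S|=k\le K$ and $y=X_Sb+e$ with $P_Se=0$, then
\begin{equation}\label{sandwich}
\min_{j\in S}|b_j|>\frac{\|X^\top e\|_\infty}{\eta^2}\ \Longrightarrow\ \hat S_k=S\ \Longrightarrow\ \min_{j\in S}|b_j|>\frac{\eta\,\|X^\top e\|_\infty}{(2-\eta)\max_j\|x_j\|^2}.
\end{equation}
\end{lemma}
\begin{proof}
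The $j$th diagonal entry of $G_S^{-1}$ is at least $\|x_j\|^{-2}$. The other entries in its row are minus this entry times the coefficients of the regression of $x_j$ on $X_{S\setminus\{j\}}$. Therefore
\begin{equation}\label{dom}
\mathrm{sign}(v_j)(G_S^{-1}v)_j\ge\eta\|x_j\|^{-2}\|v\|_\infty\quad\text{whenever }|v_j|=\|v\|_\infty .
\end{equation}
Applied to eigenvectors, \eqref{dom} and (A1) give the eigenvalue bounds.

By the optimality conditions, the solution at $\lambda$ has support $S$ and signs $z$ if and only if $b-\lambda G_S^{-1}z$ has signs $z$ and
\[
|x_l^\top e+\lambda x_l^\top X_SG_S^{-1}z|\le\lambda\qquad(l\notin S).
\]
Here $|x_l^\top X_SG_S^{-1}z|\le1-\eta$, so these inequalities persist as $\lambda$ grows. The support can thus change only by losing an element, and induction gives the nesting. For the first implication in \eqref{sandwich}, take $z=\mathrm{sign}(b)$ and any positive $\lambda$ in $[\|X^\top e\|_\infty/\eta,\ \eta\min_j|b_j|)$. For the second, the conditions give $\|X^\top e\|_\infty\le(2-\eta)\lambda$, and \eqref{dom} gives $|b_j|>\lambda\eta\|x_j\|^{-2}$.
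\end{proof}

Put $q_k(\gamma)=N_k(\gamma)/\binom dk$ and $D_k=B_k-\LR_k^*\ge0$. When $F_k>1$, Lemma \ref{identity} gives
\begin{equation}\label{D}
D_k=\sup_{\gamma>1}\{-\log q_k(\gamma)-h_k(F_k/\gamma)\},\qquad
h_k(x)=\tfrac n2\log\big(1+\tfrac kn(x-1)\big)-\tfrac k2\log x .
\end{equation}

\begin{lemma}\label{discount}
Assume (A1) and (A2). If $k\le K$ and $F_k/\log d\to\infty$, then
\[
D_k\le o(1)+Ck\sqrt{\log d/F_k},
\]
and the supremum in \eqref{D} may be restricted to $F_k/\gamma\in[\frac12,2]$.
\end{lemma}
\begin{proof}
Under $Q_{S,\gamma}$ the vectors $b$ and $e$ in \eqref{sandwich} are independent, $b\sim N(0,\gamma G_S^{-1})$, and $\|X^\top e\|_\infty\le2\sqrt{\log d}$ whp. Given the other coordinates, $b_j$ is normal with variance at least $\gamma/2$. So $|b_j|>t$ has conditional probability at least $\P(|N(0,\gamma/2)|>t)$. Multiplying these bounds gives
\[
-\log q_k(\gamma)\le o(1)+Ck\big(\sqrt{\log d/\gamma}+\log d/\gamma\big).
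\]
With $x=F_k/\gamma$, this is at most $o(1)+Ck(1+x)\sqrt{\log d/F_k}$. It is also at most $Ck\log d=o(n)$. On the other hand,
\[
h_k'(x)=\frac k2\,\frac{(1-k/n)(x-1)}{x\,(1+(x-1)k/n)}.
\]
Hence $h_k(x)\ge\frac k8(x-1-\log x)$ for $x\le n/k$, and $h_k(x)\ge cn$ for larger $x$. The expression in \eqref{D} is therefore negative for $x\notin[\frac12,2]$. It is nonnegative at $x=1$, and both claims follow.
\end{proof}

Write $\Delta_k=|\RSS_k-\RSS_s|$.

\begin{lemma}\label{small}
Assume (A1) and (A2). Then whp $\hat S_s=T$ and the following hold.
\begin{itemize}
\item[(a)] For $1\le k=s-l<s$: $\Delta_k\ge l\log d$, $\ESS_k\ge ckg$, and $B_k-B_s\ge c\min(\Delta_k,n)$.
\item[(b)] For $s<k=s+m\le K$: $\Delta_k\le Cm\log d$, and
\[
B_k-B_s\ge\frac m2\Big(\log\frac{sgm^2}{k^3\log d}-O_\P(1)\Big).
\]
\item[(c)] $\min_{k\le K}F_k/\log d\to\infty$. Also $F_k\asymp g$ if $s/2\le k\le2s$ and $\Delta_k\le n$.
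\end{itemize}
\end{lemma}
\begin{proof}
Write $y=X_Tb+e$ with $P_Te=0$, and put $\Lambda=2\log d+\log g$. Each $b_j-\beta_j$ is centered normal with variance at most $1/\eta$. So whp
\[
\eta^2\min_j|b_j|\ge(1+\delta/2)\sqrt\Lambda>\|X^\top e\|_\infty,
\]
and $\hat S_s=T$ by \eqref{sandwich}. Moreover $\RSS_s\sim n$ and $\ESS_s\sim\|\mu\|^2\asymp sg$ in probability.

\paradot{Underfitted models} Let $k=s-l$ and $S=\hat S_k\subset T$. Then
\[
\Delta_k\ge\eta\sum_{j\in T\setminus S}b_j^2\ge(1+\delta)l\Lambda .
\]
Let $r=y-X\hat\beta^\lambda$ at a $\lambda$ with support $S$. Since $r^\top X\hat\beta^\lambda\ge0$,
\[
\ESS_k\ge\|X\hat\beta^\lambda\|^2+\|P_Sr\|^2\ge\|X\hat\beta^\lambda\|^2+ck\lambda^2 .
\]
Also $\ESS_s\le2\|X\hat\beta^\lambda\|^2+2\|P_Tr\|^2\le2\|X\hat\beta^\lambda\|^2+Cs\lambda^2$. Thus $\ESS_k\ge ckg$, and
\[
c\min(g,n/s)\le cgn/(n+\Delta_k)\le F_k\le Csg/k .
\]
Now use $\LR_s\le f_s(F_k)$ and $\phi_{F_k}(\rho_k)=\rho_kn/(n-k)$ to obtain
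\[
2(\LR_k-\LR_s)\ge(n-k)(1-1/F_k)\Delta_k/\RSS_k-l\log F_k .
\]
As $\binom ds/\binom dk\le(\mathrm ed/s)^l$, it follows that
\[
2(B_k-B_s)\ge(1-o(1))\frac{n\Delta_k}{n+\Delta_k}-l(\Lambda+C).
\]
The fraction is at least $(1+\delta-o(1))l\Lambda$, because $s\Lambda=o(n)$. This proves (a).

\paradot{Overfitted models} Let $k=s+m$. Then $\hat S_k\supset T$, so $F_k\ge csg/K$, which is of larger order than $\log d$. Put $W_k=(n-k)\log(\RSS_s/\RSS_k)$. Evaluating \eqref{f} at $\gamma=F$ gives
\begin{equation}\label{diff}
2(\LR_k-\LR_s)=-W_k+m\log F_s+(n-k)\log\frac{n-s}{n-k}-k\log\frac ks+k\log\frac{\ESS_k}{\ESS_s}.
\end{equation}
For a fixed $S\supset T$ of size $k$, the ratio of the residual sums of squares of $S$ and $T$ is $\mathrm{Beta}(a,m/2)$ with $a=(n-k)/2$. With $\theta=1-1/\log d$, the corresponding $W$ satisfies
\[
\E\,\mathrm e^{\theta W/2}=\frac{\Gamma(a/\log d)\,\Gamma(a+m/2)}{\Gamma(a/\log d+m/2)\,\Gamma(a)}
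\le\Big(\frac{a+m/2}{a/\log d-1}\Big)^{m/2}\le(2\log d)^{m/2}.
\]
There are at most $(\mathrm ed/m)^m$ such sets. For fixed $A$, Markov's inequality gives
\[
\P\big(\hat S_s=T,\ W_k>m\{2\log(d/m)+\log\log d+2A\}\big)\le(\sqrt2\,\mathrm e^{3-A})^m .
\]
Summing over $m$ shows that $W_k\le m\{2\log(d/m)+\log\log d+O_\P(1)\}$ uniformly. In particular $\Delta_k\le Cm\log d$. In \eqref{diff} drop the third and fifth terms, which are nonnegative, and use $k\log(k/s)\le m\log(\mathrm ek/s)$ and $\binom dk/\binom ds\ge(d/2k)^m$. This gives (b). Part (c) follows from the bounds obtained in the two cases.
\end{proof}

The next lemma handles the rest of the path.

\begin{lemma}\label{large}
Under (A1)--(A3), whp $\LR_k^*>B_s$ for all $K<k<n$.
\end{lemma}
\begin{proof}
We condition on $X$. Let $I=\{i:\beta_i^2\ge c_0g\}$, with $c_0$ so small that $\|\mu-X_I\beta_I\|\le\|\mu\|/10$. Put
\[
Y=(n+\|\mu\|^2)^{1/2},\qquad a=X_I\beta_I/Y,\qquad\omega=2\sqrt{\log d}/Y .
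\]
Then $K\omega^2=o(\|a\|^2)$ and $1/\|a\|=O(\sqrt n)$. Let $\A_k$ be the set of unit vectors $u$ such that
\[
\|X^\top(u-P_Tu)\|_\infty\le\omega,\qquad\|P_Tu\|\le2\|a\|,\qquad a^\top u\ge\|a\|^2/2,
\]
and such that some Lasso solution $b$ for the response $u$ has support $\hat S_k(u)$ and satisfies $b_i/\beta_i\ge1/(3Y)$ on $I$. Since $\|y\|/Y\to1$ and $\|P_T\epsilon\|=o_\P(\|\mu\|)$, (A3) shows that whp $y/\|y\|\in\A_k$ for all $K<k<n$.

\paradot{Generating fictitious responses} Fix an integer $L$. For $u\in\A_k$ choose $J\subset\hat S_k(u)\setminus T$ of size $K-s$, and let $z$ be the signs of $b$ on $J$. The labels $(J,z)$ partition $\A_k$ into finitely many measurable pieces. For each piece consider the $L^{K-s}$ vectors $h$ supported on $J$ with
\[
z_jh_j\in(3\omega/\eta)\{1,\dots,L\}\qquad(j\in J).
\]
We have $\|Xh\|=o(\|a\|)$ and $|u^\top Xh|\le2\|a\|\|Xh\|+\omega\|h\|_1=o(\|a\|^2)$. So $v=u+Xh$ satisfies $\|v\|^2=1+o(\|a\|^2)$ and $a^\top v\ge\|a\|^2/3$. Hence there is $\theta=o(1)$ for which
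\[
u'=u+Xh-\theta a
\]
is a unit vector with $a^\top u'>0$.

Regard $\beta_I$ as a vector in $\mathbb R^d$. Then $b+h-\theta\beta_I/Y$ has the same signs as $b$, and its residual for $u'$ equals that of $b$ for $u$. It is therefore the Lasso solution for $u'$ at the same $\lambda$. So $\hat S_k(u)$ is on the path of $u'$. Its span contains $u'-u$, and we conclude that $\rho_k(u')\le\rho_k(u)$.

The images belonging to different $h$ are disjoint. Indeed, suppose that $(u,h)$ and $(\tilde u,\tilde h)$ give the same $u'$. Then $Xw=(\tilde u-P_T\tilde u)-(u-P_Tu)$ for a vector $w$ that equals $h-\tilde h$ outside $T$. It has at most $2K$ nonzero entries, so $\|w\|_\infty\le2\omega/\eta$ by (A1). This forces $h=\tilde h$, and $h$ determines the label.

For fixed $h$, the map $u\mapsto u'$ becomes a translation after projection onto $a^\perp$. The hemisphere $\{a^\top u>0\}$ is a graph over the unit ball of $a^\perp$, with area element $\|a\|/a^\top u$. This is at least 1 everywhere and at most $2/\|a\|$ on $\A_k$. So the map multiplies $\nu$-measure by at least $\|a\|/2$.

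Let $p_k(u)=\nu\{v:\rho_k(v)\le\rho_k(u)\}$. None of the maps increases $p_k$, and $\nu(p_k\le t)\le t$. Summing over the pieces and over $h$ yields
\begin{equation}\label{thin}
\nu(\A_k\cap\{p_k\le t\})\le\varepsilon_nt\quad(t>0),\qquad\varepsilon_n=\frac2{\|a\|L^{K-s}} .
\end{equation}

\paradot{Return to the true distribution} Let $\gamma_0=1+\|\mu\|^2$. Maximizing the ratio of the two normal densities shows that
\[
N(\mu,I_n)\le\mathrm e^{1/2}\gamma_0^{s/2}Q_{T,\gamma_0}.
\]
By \eqref{angular} and $\phi_{\gamma_0}\ge1/\gamma_0$, the $\nu$-density of $y/\|y\|$ is at most $H=\mathrm e^{1/2}\gamma_0^{n/2}$. Where $\hat S_s=T$, it is also at most $d^{Cs}\exp(-\LR_s)$.

The first formula in \eqref{id} gives $\LR_k^*\ge\log p_k$. So $\LR_k^*\le B_s$ implies $\exp(-\LR_s)\le d^s/p_k$. By \eqref{thin},
\begin{align*}
\P(\hat S_s=T,\ y/\|y\|\in\A_k,\ \LR_k^*\le B_s)
&\le d^{Cs}\int_{\A_k}\min(H,1/p_k)\,d\nu\\
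&\le d^{Cs}\varepsilon_n(1+\log H).
\end{align*}
The sum over $k$ is at most $d^{Cs}L^{-s\log d}$, with $C$ independent of $L$. This tends to 0 if $L$ is large enough.
\end{proof}

\begin{proof}[Proof of Theorem \ref{cons}]
By Lemma \ref{large} and \eqref{B}, $\hat k\le K$ whp. Then $\hat S$ and $T$ are nested, so $|\hat S\triangle T|=|\hat k-s|$. For $k\le K$,
\[
\LR_k^*-\LR_s^*\ge B_k-B_s-D_k,
\]
and $D_k=o(k)$ by Lemmas \ref{discount} and \ref{small}(c). Fix $\varepsilon>0$. If $|k-s|\ge\varepsilon s$, then $|k-s|\ge c_\varepsilon k$, and Lemma \ref{small} gives $(B_k-B_s)/k\to\infty$, because $K\log d=o(sg)$. Hence $\hat k/s\to1$. The values $k<s$ with $\Delta_k>n$ are also excluded, since for them $B_k-B_s\ge cn$. Thus whp
\begin{equation}\label{window}
\hat k\in\mathcal K:=\{k:\ s/2\le k\le2s,\ \Delta_k\le n\}.
\end{equation}
On $\mathcal K$ we have $F_k\asymp g$. If $s^2\log d=o(g)$, then $D_k=o(1)$ there, while $B_k-B_s\to\infty$ uniformly for $k\ne s$. So $\hat k=s$ whp. For the criterion $B_k$, use $B_k\ge\LR_k^*$ when $k>K$ and replace $D_k$ by 0 elsewhere.
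\end{proof}

\begin{proof}[Proof of Lemma \ref{gauss}]
Whp all entries of $X^\top X-\Sigma$ are $O(\sqrt{\log d/n})=o(1/K)$. Its submatrices of order at most $2K+1$ then have $\|\cdot\|_\infty$-norm $o(1)$, and (A1) follows. By the proofs of Lemmas \ref{path} and \ref{small}, whp $T$ is the support at some $\lambda\le2\sqrt{\log d}/\eta$, and larger supports occur only at smaller $\lambda$.

Fix $i$ with $\beta_i^2\ge c_0g$, say $\beta_i>0$. We show that $\hat\beta^\lambda_i>\beta_i/2$ for all $\lambda\le2\sqrt{\log d}/\eta$, outside an event of probability $O(1/n)$. A union bound over $i$ then gives (A3).

Write $x_i=X_{-i}w+\xi$, where $\|w\|_1\le1$, and $\xi\sim N(0,t^2I_n/n)$ is independent of $X_{-i}$ with $\eta\le t^2\le1$. Then
\[
\tilde y:=y-\tfrac12\beta_ix_i=X_{-i}\tilde\beta+v,\qquad v=\tfrac12\beta_i\xi+\epsilon,\qquad\|\tilde\beta\|_1\le\|\beta\|_1\le Cs\beta_i .
\]
Put $R^2=n+t^2\beta_i^2/4$. Regression on $v$ gives $\xi=t^2\beta_iv/(2R^2)+\xi'$, where $\xi'$ is centered normal with covariance at most $I_n/n$ and is independent of $(X_{-i},v)$.

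Let $\lambda\theta_\lambda$ be the Lasso residual for the data $(X_{-i},\tilde y)$. By duality, $\theta_\lambda$ maximizes $\tilde y^\top\theta-\lambda\|\theta\|^2/2$ subject to $\|X_{-i}^\top\theta\|_\infty\le1$. The minimum of \eqref{lasso} over $b_{-i}$ is convex in $b_i$, with derivative $\lambda(1-x_i^\top\theta_\lambda)$ at $b_i=\beta_i/2$. It therefore suffices to show that $x_i^\top\theta_\lambda>1$.

Let $M=C_1R\sqrt{\log d/n}$ with a large constant $C_1\ge2/\eta$. With probability $1-O(1/n)$ we have $\|v\|^2\ge R^2/2$ and $\|X_{-i}^\top v\|_\infty\le M$. For $\lambda\le M$, comparison with the feasible point $v/M$ gives
\[
v^\top\theta_\lambda\ge\|v\|^2/(2M)-2\|\tilde\beta\|_1\ge cR\sqrt{n/\log d}.
\]
Consequently
\begin{equation}\label{corr}
x_i^\top\theta_\lambda\ge-1+c\sqrt{\min(g,n)/\log d}+\xi'^\top\theta_\lambda ,
\end{equation}
and the middle term is of larger order than $\sqrt{\log d}$.

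It remains to bound the last term uniformly in $\lambda$. Since $d\ge2n$ and $\Sigma\ge\eta I$, the least singular value of $X_{-i}^\top$ is at least $c\sqrt{d/n}$ with probability $1-\mathrm e^{-cn}$ \citep[Theorem II.13]{DS01}. So $\|\theta_\lambda\|\le C\sqrt n$. For $\lambda'<\lambda$ put $u=\theta_{\lambda'}-\theta_\lambda$. The two optimality conditions give
\[
\lambda\theta_\lambda^\top u\ge\tilde y^\top u\ge\lambda'\theta_{\lambda'}^\top u .
\]
Hence $\theta_\lambda^\top u\ge0$, that is, $\|u\|^2\le\|\theta_{\lambda'}\|^2-\|\theta_\lambda\|^2$. Given $(X_{-i},v)$, the increments of $\xi'^\top\theta_\lambda$ thus have variances no larger than those of Brownian motion at the bounded times $\|\theta_\lambda\|^2/n$. The Sudakov--Fernique inequality bounds the expected supremum by a constant. Gaussian concentration then gives $\sup_\lambda|\xi'^\top\theta_\lambda|\le C\sqrt{\log d}$ with probability $1-O(1/n)$. With \eqref{corr}, this completes the proof.
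\end{proof}

\begin{proof}[Proof of Theorem \ref{poisson}]
Lemma \ref{gauss} applies with $\eta$ close to 1 and a smaller $\delta$, so \eqref{window} holds. Put $\zeta=s\sqrt{\log d/n}+\sqrt{\log d/g}$. Since $\tau^2\asymp\log d$, the assumptions give
\begin{equation}\label{rates}
\zeta\log d\to0,\qquad\zeta s\sqrt{\log d/g}=o(\kappa).
\end{equation}
Whp, $\|x_j\|^2=1+O(\zeta)$ for all $j$, and the inequalities in (A1) hold with $\eta=1-O(\zeta)$ for $|S|\le2s$. Then \eqref{sandwich} holds for these sets with the same $\eta$.

At the threshold, Lemma \ref{discount} gives only $D_k=O(\log d)$. We first show that $D_k$ nevertheless varies slowly with $k$.

\paradot{The recovery probability} Let $\xi\in\mathbb R^k$ be centered normal with covariance within $\zeta'=o(1)$ of the identity in operator norm. For $0\le x\le\zeta'$,
\begin{equation}\label{minimum}
\log\P(\min_j|\xi_j|>x)=-\sqrt{2/\pi}\,kx\,(1+O(\zeta')).
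\end{equation}
To see this, write $\xi=\sqrt{1-\zeta'}\,w+w'$, with $w$ standard normal and $w'$ an independent normal vector of covariance at most $2\zeta'I$. Given $w'$, the events $\{|\xi_j|\le x\}$ are independent. Their probabilities lie between $\sqrt{2/\pi}\,x(1-2w_j'^2-2x^2)$ and $\sqrt{2/\pi}\,x/\sqrt{1-\zeta'}$. Now use $\E\exp(2x\|w'\|^2)\le\exp(Ckx\zeta')$.

Fix $X$. For a standard normal vector $\epsilon'$, put
\[
M_S=\|X^\top(\epsilon'-P_S\epsilon')\|_\infty,\qquad
\psi_S(t)=\log\E\exp\{-t\min(M_S,2\sqrt{\log d})\}.
\]
The function $\psi_S$ is $2\sqrt{\log d}$-Lipschitz. As $M_S\le2\sqrt{\log d}$ whp, truncating $M_S$ at this level changes the mean of any nonnegative decreasing function of $M_S$ by a factor $1+o(1)$. So \eqref{sandwich}, \eqref{minimum} and \eqref{rates} give, for $|S|=k\in[s/2,2s]$ and $\gamma\asymp g$,
\begin{equation}\label{psi}
\log Q_{S,\gamma}(\hat S_k=S)=\psi_S\big(\sqrt{2/\pi}\,k/\sqrt\gamma\big)+o(1+\kappa).
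\end{equation}

Next let $S\subset S'$ with $|S'|\le2s$ and $|S'\setminus S|=m$, and let $t\asymp s/\sqrt g$. The variable $A=\|X_{S'}^\top(\epsilon'-P_S\epsilon')\|_\infty$ is independent of $M_{S'}$, and $|x_l^\top(P_{S'}-P_S)\epsilon'|\le C\zeta A$ for $l\notin S'$. Thus $M_{S'}\le(1+C\zeta)M_S$, which gives $\psi_{S'}(t)\ge\psi_S(t)-o(\kappa)$.

Conversely, $M_S\le(1+C\zeta)M_{S'}$ on the event $\{A\le x<M_{S'}\}$, where $x$ is any constant. By \v{S}id\'ak's inequality, $\P(A\le x)\ge\P(|N(0,2)|\le x)^m$. Now take $K$ indices $l\notin S'$. By (A1), each $x_l^\top(\epsilon'-P_{S'}\epsilon')$ has conditional variance at least $c$ given the others, so $\P(M_{S'}\le x)\le\mathrm e^{-c(x)K}$. This is negligible compared with $\exp\psi_{S'}(t)\ge\mathrm e^{-o(s)}$. Since $x$ may be arbitrarily large,
\[
\psi_S(t)=\psi_{S'}(t)+o(1+\kappa+m).
\]
Combine this with \eqref{psi}, exponentiate, and average over a uniformly random nested pair $(S,S')$. For $k,k'\in[s/2,2s]$ and $\gamma,\gamma'\asymp g$ we obtain
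\begin{equation}\label{lip}
|\log q_k(\gamma)-\log q_{k'}(\gamma')|\le C\sqrt{\log d}\,\Big|\frac k{\sqrt\gamma}-\frac{k'}{\sqrt{\gamma'}}\Big|+o(1+\kappa+|k-k'|).
\end{equation}

Let $k\in\mathcal K$. In \eqref{D} only $x=F_k/\gamma\in[\frac12,2]$ matters, and there $h_k(x)\ge cs(x-1)^2$. By \eqref{lip} and \eqref{rates},
\[
D_k=-\log q_k(F_k)+O(s\log d/g)+o(1+\kappa)=-\log q_k(F_k)+o(1+\kappa).
\]
The definition of $F_k$ gives $s|F_k/F_s-1|\le C(|k-s|+\Delta_k/g+s\Delta_k/n)$. A second use of \eqref{lip} yields
\begin{equation}\label{flat}
D_k-D_s=o(1+\kappa+|k-s|+\Delta_k/\log d)\qquad(k\in\mathcal K).
\end{equation}
In particular, by Lemma \ref{small}(a),
\begin{equation}\label{under}
\LR^*_k-\LR^*_s\ge c\log d-o(\kappa)\qquad(k\in\mathcal K,\ k<s).
\end{equation}

\paradot{The first false positives} For $l\notin T$ put $z_l=x_l^\top(y-P_Ty)$ and $w_l=\sqrt n\,z_l/\|y-P_Ty\|$. The $w_l$ are independent standard normal, and $\max|z_l|\le2\sqrt{\log d}$ whp. Order them as $w_{(1)}^2\ge w_{(2)}^2\ge\cdots$.

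Let $k=s+m\le2s$ and $S=\hat S_k=T\cup J$. In the decomposition $y=X_Sb+e$,
\[
b_l=z_l+O(\zeta\sqrt{\log d})\quad(l\in J),\qquad x_l^\top e=z_l+O(\zeta\sqrt{\log d})\quad(l\notin S).
\]
By \eqref{sandwich}, $\min_{l\in J}|z_l|\ge\max_{l\notin S}|z_l|-O(\zeta\sqrt{\log d})$. Also $\Delta_k=(1+O(\zeta))\sum_{l\in J}z_l^2$. Hence $W_k=\sum_{i\le m}w_{(i)}^2+o(m)$ by \eqref{rates}.

In \eqref{diff}, $F_s/g\to1$ and the last three terms sum to $O(m^2/s)+o(m)$. Further, $\log\{\binom dk/\binom ds\}=m\log(d/s)+O(m^2/s)+o(m)$. Together with \eqref{flat}, this gives, uniformly for $1\le m\le s$,
\begin{equation}\label{walk}
\LR^*_{s+m}-\LR^*_s=\sum_{i=1}^mU_i+O(m^2/s)+o_\P(\kappa+m),\qquad U_i=\tfrac12(\tau^2-w_{(i)}^2).
\end{equation}
The $U_i$ increase with $i$. For each fixed $x$, the number of them below $x$ is binomial with mean
\begin{equation}\label{count}
(d-s)\,\P(w_l^2>\tau^2-2x)\sim\kappa\,\mathrm e^x .
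\end{equation}

(i) Here \eqref{under} excludes $\hat k<s$. If $\kappa_0=0$, then $U_1\to\infty$, and \eqref{walk} is positive for all $m$ whp. Let $\kappa_0>0$, so that $s\to\infty$. By \eqref{count}, $U_1$ and the number of $U_i$ below any fixed level are bounded in probability. The error in \eqref{walk} is $O(m)$, so the minimizing $m$ is bounded in probability too. For bounded $m$ the error vanishes, and $\min_i|U_i|$ is bounded away from 0 in probability. Hence whp $V=\#\{i:U_i<0\}$, which tends in distribution to $\mathrm{Poisson}(\kappa_0)$.

(ii) By \eqref{count}, $U_{\lceil a\kappa\rceil}\to\log a$ in probability for each $a>0$. We compare each $m$ with $m_0=\lceil\kappa\rceil=o(s)$. Take a large constant $A$. For $m>A\kappa$, the sum in \eqref{walk} exceeds its value at $m_0$ by at least $\frac m3\log(A/2)$, which outweighs the error. For $m\le A\kappa$ the error is $o_\P(\kappa)$, and the sum exceeds its value at $m_0$ by at least $c_\varepsilon\kappa$ whenever $|m/\kappa-1|>\varepsilon$. This includes $m=0$, so \eqref{under} again excludes $\hat k<s$. Therefore $V/\kappa\to1$.

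The statements for a general sequence $\kappa$ follow by passing to subsequences. For the criterion $B_k$, the same proof applies with $D_k$ replaced by 0.
\end{proof}

\end{document}
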